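# The sample cost of signed gradients: a square-root law for gradient noise reshaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taking the sign of a stochastic gradient changes the covariance of its noise. We ask how many samples this costs in Gaussian linear regression with feature correlation matrix $C$. We first prove a sharp inequality showing that the sign moves noise into flat directions, whatever the eigenvectors are. As a result, the dimension $d$ in the classical risk $d/N$ becomes at least $\sqrt2\operatorname{Tr}C^{-1/2}$ for averaged signSGD. We then prove a finite-sample lower bound for every adaptive algorithm that observes signed gradients, at any batch sizes. It has the same form, with the eigenvalues cut off so that the cost never exceeds the $d^2$ of derivative-free optimization. The bound, including the cutoff, is attained up to an absolute constant when the features are correlated in pairs.

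## 1 Introduction

Sign-based optimizers use one bit per coordinate, and they imitate Adam while remaining simple enough to analyze (Bernstein et al., 2018; Balles and Hennig, 2018). For Gaussian linear regression, Xiao et al. (2025) derived the risk curve of signSGD and split its difference from SGD into four effects. The least understood is *gradient noise reshaping*: the noise covariance becomes proportional to $K_\sigma$, the entrywise arcsine of the feature correlation matrix $C$. They leave its impact open, and suggest that it may help by misaligning noise and curvature.

We ask how many samples this effect costs. Because $K_\sigma$ depends on the eigenvectors of $C$, one might hope that some arrangement of nearly collinear features makes it harmless. One might also hope that a better algorithm could recover the lost information from the signs. We give spectral lower bounds that rule out both.

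Earlier comparisons of sample efficiency concern particular eigenvectors. Xiao et al. (2025) find a factor $\pi^2/4$ for isotropic data with Gaussian noise. Kim et al. (2026) study power-law random features, mainly without label noise. Wang et al. (2026) obtain minimax rates in an SDE model with diagonal covariance, where $C=I$. For general $C$, the Schur product inequalities of Fiedler (1961) and Bapat and Sunder (1985) give only a constant-factor loss. Lower bounds that count bits (Barnes et al., 2020) give no loss in order, since a signed gradient contains $d$ bits.

Our contributions are as follows.

- We prove a sharp lower bound on the noise in the flattest directions, for every covariance (Theorem 1).
- We deduce a lower bound on the sample cost of signSGD, with an optimal constant (Corollary 1 and Theorem 2).
- We prove a minimax lower bound for all algorithms that observe signed gradients. It has an absolute constant and no logarithmic factors (Theorem 3).
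- We show that this bound cannot be improved in general, using an algorithm that deliberately queries away from the optimum (Theorem 4).

## 2 Problem Setup

**Assumption 1.** The data are $x\sim N(0,K)$, with $K\in\mathbb R^{d\times d}$ positive definite and $d\ge2$. The targets are $y=\langle x,\theta_*\rangle+\epsilon$, with $\epsilon$ independent of $x$.

**Assumption 2.** The noise has an absolutely continuous density $f$ with $I_\epsilon=\int (f')^2/f<\infty$.

For $\epsilon\sim N(0,\mathfrak v^2)$ we have $I_\epsilon=\mathfrak v^{-2}$. The risk is $\mathcal R(\theta)=\frac12\mathbb E\langle x,\theta-\theta_*\rangle^2$. Writing $\sigma$ for the entrywise sign, the *signed gradient* at $\theta$ from $b$ fresh samples is
$$s=\sigma\Big(\sum_{k=1}^b(\langle x_k,\theta\rangle-y_k)\,x_k\Big).$$
SignSGD subtracts a multiple of $s$ from $\theta$. Put
$$D=\sqrt{\operatorname{diag}K},\qquad C=D^{-1}KD^{-1},\qquad K_\sigma=[\arcsin C_{ik}]_{i,k}.$$
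The covariance of $\sigma(x)$ is $\frac2\pi K_\sigma$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $C$, and write $D_i=D_{ii}$.

The preconditioned Hessian $D^{-1}K$ is similar to $M=D^{1/2}CD^{1/2}$. Let $\bar\lambda_1\le\dots\le\bar\lambda_d$ be the eigenvalues of $M$, with orthonormal eigenvectors $e_j$. The *noise in mode $j$* is
$$q_j=\langle e_j,D^{1/2}K_\sigma D^{1/2}e_j\rangle .$$
For Gaussian noise and $b=1$, the deterministic risk curve of Xiao et al. (2025), called signODE, is $R_t=\sum_jr_j(t)$, where
$$\frac{dr_j}{dt}=-\frac{4\eta_t\bar\lambda_j}{\pi\sqrt{2R_t+\mathfrak v^2}}\,r_j+\frac{\eta_t^2\bar\lambda_jq_j}{\pi d}.\tag{1}$$
Here the step size is $\eta_t/d$, and time $t$ corresponds to $N=td$ samples. At a constant learning rate, the stationary risk is shared among the modes in proportion to $q_j$.

**Definition 1.** A *signed method* knows $K$ and the law of $\epsilon$. It chooses query points and batch sizes adaptively, possibly at random, and observes the signed gradients. After using at most $N$ samples it outputs $\hat\theta$. The minimax risk over signed methods is
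$$\mathcal M_N(\varrho)=\inf\ \sup_{\|K^{1/2}\theta_*\|\le\varrho}\mathbb E\,\mathcal R(\hat\theta).$$

This class contains signSGD with any schedule of step sizes and batch sizes. It also allows iterate averaging, majority vote, and any momentum or matrix preconditioner applied after the sign.

## 3 The square-root law

### 3.1 Noise in flat directions

Without reshaping, $K_\sigma$ would be $\frac\pi2C$, which has the same diagonal. We would then have $q_j=\frac\pi2\bar\lambda_j$. Reshaping therefore preserves $\sum_jq_j$ and only redistributes it. Define
$$\vartheta(\lambda)=\begin{cases}\arccos(1-\lambda),&0\le\lambda\le1,\\ \lambda+\frac\pi2-1,&\lambda\ge1.\end{cases}$$
The inequalities $\cos t\ge1-t^2/2$ and $\lambda+\frac12\ge\sqrt{2\lambda}$ show that $\vartheta(\lambda)\ge\sqrt{2\lambda}$.

**Theorem 1 (Main Theorem, part 1).** For every positive definite $K$ and every $1\le m\le d$,
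$$\sum_{j\le m}q_j\ \ge\ \sum_{j\le m}\sum_{i=1}^de_j(i)^2\,D_i\,\vartheta(\bar\lambda_j/D_i).$$
In particular, if $D=I$, then
$$\sum_{j\le m}q_j\ \ge\ \sum_{j\le m}\vartheta(\lambda_j).\tag{2}$$

Thus flat modes receive noise of order $\sqrt\lambda$ or more, in the cumulative sense, where they would otherwise receive order $\lambda$. The case $m=1$ of (2) follows directly from Schur's product theorem applied to $C-\lambda_1I$. That argument does not see the other eigenvalues.

Call $C$ *paired* if it is block diagonal with blocks of size at most two. A block with correlation $\rho$ has eigenvalues $1\pm\rho$, and the corresponding block of $K_\sigma$ has eigenvalues $\frac\pi2\pm\arcsin\rho$. Hence
$$q_j=\arccos(1-\lambda_j)\qquad\text{when }K=C\text{ is paired}.\tag{3}$$
So (2) can be an equality for any prescribed $0<\lambda_1\le\dots\le\lambda_m\le1$, provided $d\ge2m$.

**Corollary 1.** For every positive definite correlation matrix,
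$$\operatorname{Tr}(C^{-1}K_\sigma)\ \ge\ \max\Big\{\frac{\pi d}{2},\ \sqrt2\operatorname{Tr}C^{-1/2}\Big\}.$$
Both constants are optimal, and the left side equals $\pi d/2$ only for $C=I$.

### 3.2 The cost for signSGD

This trace determines the sample cost of signSGD. Let $\chi_b$ denote the length of a standard Gaussian vector in $\mathbb R^b$.

**Theorem 2.** Fix $K$ and let $\epsilon\sim N(0,\mathfrak v^2)$.

(a) Fix $b$ and run $n$ steps of signSGD with step size $n^{-2/3}$. Let $\bar\theta$ be the average of the iterates $\theta_k$ with $n^{5/6}\le k<n$, and put $N=nb$. Uniformly over bounded initial errors,
$$\lim_{n\to\infty}N\,\mathbb E\mathcal R(\bar\theta)=\frac{\mathfrak v^2}{2}\,\frac{b}{(\mathbb E\chi_b)^2}\operatorname{Tr}(C^{-1}K_\sigma).$$

(b) No schedule improves on the $b=1$ value in signODE. If every $r_j(0)>0$, then
$$\liminf_{t\to\infty}\ td\,\inf_{\eta}R_t\ \ge\ \frac{\pi\mathfrak v^2}{4}\operatorname{Tr}(C^{-1}K_\sigma).$$

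Part (a) uses the averaging argument of Polyak and Juditsky (1992), which Yin et al. (2003) applied to sign algorithms in adaptive filtering. Its role here is to turn Corollary 1 into a statement about samples.

### 3.3 The cost for every signed method

SignSGD uses the signs linearly, and it eventually queries only near the optimum. A general signed method has neither restriction.

**Definition 2.** The *signed dimension* $d_\sigma$ is the positive solution of
$$d_\sigma=\sum_{j=1}^d\big(\lambda_j+1/d_\sigma\big)^{-1/2}.$$

It exists and is unique because $\tau\mapsto\tau\sum_j(\lambda_j+\tau)^{-1/2}$ increases strictly from $0$ to $\infty$. Jensen's inequality gives $d_\sigma^2+d_\sigma\ge d^2$. Together with the definition, this yields
$$d-\tfrac12\ \le\ d_\sigma\ \le\ \min\{d^2,\operatorname{Tr}C^{-1/2}\}.\tag{4}$$
If $\lambda_1\ge1/d$, then $1/d_\sigma\le2\lambda_1$, and so $d_\sigma\ge3^{-1/2}\operatorname{Tr}C^{-1/2}$.

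**Theorem 3 (Main Theorem, part 2).** Under Assumptions 1 and 2, for all $N\ge1$ and $\varrho>0$,
$$\mathcal M_N(\varrho)\ \ge\ \frac12\left(\frac{14\,NI_\epsilon}{d_\sigma}+\frac{\pi^2}{\varrho^2}\right)^{-1}.$$

Like Barnes et al. (2020) and Kipnis and Duchi (2022), we combine a Fisher information bound with the van Trees inequality. The new ingredient is an information bound that uses the geometry of the sign map (Lemmas 1 and 3).

The cutoff $1/d_\sigma$ cannot be removed. Away from the optimum, the mean of a single sign depends on the value of the loss. A method can use this to measure one chosen direction per query, however flat that direction is. Write $q_j^C$ for $q_j$ computed with $C$ in place of $K$.

**Theorem 4.** Let $\epsilon\sim N(0,\mathfrak v^2)$. There is an absolute constant $c$ such that, for all $K$ and $\varrho$,
$$\limsup_{N\to\infty}N\mathcal M_N(\varrho)\le c\,\mathfrak v^2\min_{0\le m\le d}\Big(m^2+\sum_{j>m}\frac{q_j^C}{\lambda_j}\Big).$$
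The minimum is always at most $d^2$. If $C$ is paired, it is at most $(2+\pi)d_\sigma$.

## 4 Comparing signed methods to vanilla SGD

With Gaussian noise, least squares and averaged SGD have asymptotic risk $\mathfrak v^2d/(2N)$ for every $K$. By Theorem 2 and Corollary 1, averaged signSGD needs more samples by the factor
$$\frac{b}{(\mathbb E\chi_b)^2}\cdot\frac{\operatorname{Tr}(C^{-1}K_\sigma)}{d}\ \ge\ \frac{\sqrt2}{d}\sum_j\lambda_j^{-1/2}.\tag{5}$$
The first factor equals $\pi/2$ at $b=1$, is at least $1$, and tends to $1$ as $b\to\infty$. Minibatching therefore recovers only a constant. The diagonal preconditioner $D$ does not appear in (5).

**Uncorrelated features.** The cost is smallest exactly when $K$ is diagonal. For $b=1$ it is then $\pi^2/4$, as in the isotropic calculation of Xiao et al. (2025). Decorrelating the features before taking the sign thus reduces the cost to a constant, with no change in the number of bits.

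**Paired features.** Theorems 3 and 4 show that the asymptotic minimax risk has order $\mathfrak v^2d_\sigma/N$. For $d/2$ pairs with correlation $1-\lambda\in[0,1)$, the best signed method needs a factor of order $\min\{\lambda^{-1/2},d\}$ more samples than SGD. By (3), averaged signSGD needs a factor of order $\lambda^{-1/2}$. It is therefore optimal up to constants when $\lambda\ge d^{-2}$, and suboptimal when $\lambda\ll d^{-2}$.

**Power-law spectra.** Suppose the $j$th largest eigenvalue of $K$ has order $j^{-\alpha}$, with $\alpha>1$, and the diagonal entries of $K$ are comparable to each other. The eigenvalues of $C$ then have order $dj^{-\alpha}$, so $\operatorname{Tr}C^{-1/2}\asymp d^{(\alpha+1)/2}$. Half of them are $O(d^{1-\alpha})$, which gives $d_\sigma\gtrsim d\min\{d^{(\alpha-1)/2},\sqrt{d_\sigma}\}$. With (4), we obtain
$$d_\sigma\asymp d^{\min\{(\alpha+1)/2,\ 2\}}.$$
Every signed method therefore loses a power of $d$. For $\alpha\ge3$, the asymptotic minimax risk has order $\mathfrak v^2d^2/N$ for every such $K$. This is the rate of derivative-free optimization of quadratics (Shamir, 2013).

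## 5 Discussion

Reshaping leaves the stationary risk of signODE unchanged, so it is invisible in the noise floor. It does change where that risk is stored, and noise stored in flat directions takes many samples to average out. Theorem 3 shows that a loss of order $d_\sigma/d$ is already present in the signs themselves.

We have not determined the minimax risk for every individual covariance, and particular eigenvectors may cost more than the spectral bound. Theorems 2 and 4 are asymptotic for fixed $K$, while Theorems 1 and 3 involve no limit. Finally, Definition 1 excludes methods that accumulate unquantized gradients across steps before taking a sign, such as Signum, Lion and error feedback. Their sample cost is a natural next question.

## Overview of supplementary material

Appendices A–D prove Theorems 1–4 in order. We write $\circ$ for the entrywise product. We use three standard matrix facts (Bhatia, 1997):

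- If $A,B\succeq0$, then $A\circ B\succeq0$ (Schur).
- If $0\preceq A\preceq B$ and $\tau>0$, then $A(A+\tau I)^{-1}\preceq B(B+\tau I)^{-1}$.
- For symmetric $A$ and $B$, $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ (Golden–Thompson).

From Appendix B on we use whitened coordinates. Write $x_k=DC^{1/2}g_k$ with $g_k$ standard Gaussian, and put $z=C^{1/2}D(\theta-\theta_*)$. Let $u_i$ be the columns of $C^{1/2}$, which are unit vectors. Then $2\mathcal R(\theta)=|z|^2$, and
$$s_i=\sigma\Big(\Big\langle u_i,\sum_{k\le b}\ell_kg_k\Big\rangle\Big),\qquad \ell_k=\langle g_k,z\rangle-\epsilon_k.\tag{6}$$

## A Proof of Main Theorem, part 1

Write $\arcsin t=\sum_{n\ge1}a_nt^n$. Here $a_n\ge0$, $a_1=1$ and $\sum_na_n=\pi/2$. Then
$$K_\sigma=\sum_na_nC^{\circ n},\qquad \vartheta(\lambda)=\lambda+\sum_{n\ge2}a_n\big(1-(1-\lambda)_+^n\big).\tag{7}$$
Let $P=\sum_{j\le m}e_je_j^{\mathsf T}$. The term $n=1$ contributes $\sum_{j\le m}\bar\lambda_j$ to each side of the theorem. It remains to prove, for $n\ge2$, that
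$$\operatorname{Tr}\big(PD^{1/2}C^{\circ n}D^{1/2}\big)\ge\sum_{j\le m}\sum_ie_j(i)^2D_i\big(1-(1-\bar\lambda_j/D_i)_+^n\big).\tag{8}$$

We lower the spectrum of $M$ continuously. With $(\cdot)_+$ denoting the spectral positive part, set
$$Y_t=D^{-1/2}(M-tI)_+D^{-1/2},\qquad h(t)=\operatorname{Tr}\big(PD^{1/2}Y_t^{\circ n}D^{1/2}\big).$$
The function $h$ is continuous and piecewise polynomial, and it is nonnegative by Schur's theorem. Its value at $0$ is the left side of (8).

Take $t\in(0,\bar\lambda_m)$ that is not an eigenvalue. Split the identity into three orthogonal projections:
$$A=\sum_{\bar\lambda_j<t}e_je_j^{\mathsf T},\qquad B=P-A,\qquad Q=I-P.$$
The derivative of $(M-tI)_+$ is $-(B+Q)$. Differentiating entry by entry gives
$$-h'(t)=n\operatorname{Tr}\Big[\big((A+B)\circ(B+Q)\big)\,Y_t^{\circ(n-1)}\Big].$$
The key identity is
$$(A+B)\circ(B+Q)=B\circ(A+B+Q)+A\circ Q=B\circ I+A\circ Q.$$
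Both $A\circ Q$ and $Y_t^{\circ(n-1)}$ are positive semidefinite, so the trace of their product is nonnegative. Also, $(M-tI)_+$ dominates both $0$ and $M-tI$, and $M_{ii}=D_i$. Hence $(Y_t)_{ii}\ge(1-t/D_i)_+$, and
$$-h'(t)\ge n\sum_iB_{ii}(Y_t)_{ii}^{n-1}\ge\sum_{j\le m}\mathbf 1_{\{t<\bar\lambda_j\}}\sum_ie_j(i)^2\,n(1-t/D_i)_+^{n-1}.$$
Integrating over $(0,\bar\lambda_m)$ and using $h(\bar\lambda_m)\ge0$ proves (8). ∎

**Proof of Corollary 1.** Apply (2) with $K=C$. The weights $1/\lambda_j$ are positive and nonincreasing, so summation by parts gives
$$\operatorname{Tr}(C^{-1}K_\sigma)=\sum_j\frac{q^C_j}{\lambda_j}\ge\sum_j\frac{\vartheta(\lambda_j)}{\lambda_j}\ge\sqrt2\operatorname{Tr}C^{-1/2}.$$
For $n\ge3$ we have $(1-\lambda)_+^n\le(1-\lambda)^2$, that is,
$$\frac{1-(1-\lambda)_+^n}{\lambda}\ge2-\lambda.$$
For $\lambda>0$, equality holds only at $\lambda=1$. Since $a_2=0$ and $\sum_j(2-\lambda_j)=d$, equation (7) gives $\sum_j\vartheta(\lambda_j)/\lambda_j\ge\pi d/2$, strictly unless $C=I$. The matrix $C=I$ attains $\pi d/2$. Taking $d=2$ and $\lambda_1\to0$ in (3) shows that $\sqrt2$ is optimal. ∎

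## B Proof of Theorem 2

**Part (a).** Constants here may depend on $K$, $b$, $\mathfrak v$ and the bound on $|z_0|$. Let $\gamma=n^{-2/3}$, so that $z_{k+1}=z_k-\gamma C^{1/2}Ds^{(k)}$.

*The mean update.* The correlation between $\langle u_i,g_k\rangle$ and $\ell_k$ is $\rho_i=\langle u_i,z\rangle/\sqrt{|z|^2+\mathfrak v^2}$. Conditioning on $\ell$ in (6) shows that $\mu(z)=\mathbb E[s\mid z]$ has entries $F(\rho_i)$, where
$$F(\rho)=\mathbb E\,\sigma\big(\rho\chi_b+\sqrt{1-\rho^2}\,Z\big)$$
and $Z$ is an independent standard normal. The function $F$ is odd and increasing. It satisfies $F(\rho)=\kappa\rho+O(|\rho|^3)$, with $\kappa=\sqrt{2/\pi}\,\mathbb E\chi_b$. Therefore $\rho F(\rho)\ge c\rho^2$, and for all $z$,
$$\langle z,C^{1/2}D\mu(z)\rangle\ge\frac{c|z|^2}{1+|z|},\qquad \mu(z)=\frac{\kappa}{\mathfrak v}C^{1/2}z+O(|z|^2).\tag{9}$$

*A fourth moment bound.* Let $\Phi(z)=\cosh|z|-1$ and $\Phi_k=\Phi(z_k)$. We have $|\nabla\Phi|^2=\Phi(\Phi+2)$ and $\|\nabla^2\Phi\|\le1+\Phi$. By (9), $\langle\nabla\Phi,C^{1/2}D\mu\rangle\ge c\Phi$. Each step has length $O(\gamma)$, so
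$$\Phi_{k+1}=\Phi_k-\gamma\langle\nabla\Phi(z_k),C^{1/2}Ds^{(k)}\rangle+O\big(\gamma^2(1+\Phi_k)\big).$$
Squaring, we find for small $\gamma$ that
$$\mathbb E[\Phi_{k+1}^2\mid z_k]\le(1-c\gamma)\Phi_k^2+O(\gamma^2\Phi_k+\gamma^4)\le(1-c\gamma/2)\Phi_k^2+O(\gamma^3).$$
Since $|z|^2\le2\Phi$, iterating gives
$$\mathbb E|z_k|^4=O(\gamma^2)\qquad\text{for }k\ge n_0=\lceil n^{5/6}\rceil.\tag{10}$$

*Averaging.* Let a bar denote the average over $n_0\le k<n$. The updates telescope:
$$C^{1/2}D\,\bar s=\frac{z_{n_0}-z_n}{\gamma(n-n_0)}.$$
By (10), $\bar s$ is $O(n^{-2/3})$ in $L^2$. Let $\Xi_k=s^{(k)}-\mu(z_k)$. Then (9) and (10) give
$$\frac\kappa{\mathfrak v}C^{1/2}\bar z=-\bar\Xi+O_{L^2}(n^{-2/3}).$$
The $\Xi_k$ are martingale differences. Their conditional covariance is a bounded function of $z_k$, and it is continuous at $0$ by dominated convergence. At $z=0$ it equals $\frac2\pi K_\sigma$, because the gradient given the noise is $N(0,|\epsilon|^2K)$. Hence
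$$n\,\mathbb E|\bar z|^2\to\frac{2\mathfrak v^2}{\pi\kappa^2}\operatorname{Tr}(C^{-1}K_\sigma),$$
which is (a).

**Part (b).** The $r_j$ remain positive, and $q_j>0$ because $K_\sigma\succeq C$. Minimizing the right side of (1) over $\eta_t$ gives
$$\frac{dr_j}{dt}\ge-\frac{4d\bar\lambda_j}{\pi\mathfrak v^2q_j}\,r_j^2.$$
Thus every schedule satisfies
$$R_t\ge\sum_j\Big(\frac1{r_j(0)}+\frac{4td\,\bar\lambda_j}{\pi\mathfrak v^2q_j}\Big)^{-1}.$$
The claim follows from $\sum_jq_j/\bar\lambda_j=\operatorname{Tr}(M^{-1}D^{1/2}K_\sigma D^{1/2})=\operatorname{Tr}(C^{-1}K_\sigma)$. ∎

## C Proof of Main Theorem, part 2

### C.1 The information in a sign pattern

**Lemma 1.** Let $G$ be standard Gaussian on a Euclidean space. Let $\xi_i=\langle a_i,G\rangle+t_i$ be finitely many affine functions, none identically zero. Put
$$\widehat G=\mathbb E[G\mid\sigma(\xi)],\qquad \Gamma=\Big(I+4\sum_i\frac{a_ia_i^{\mathsf T}}{\xi_i^2}\Big)^{-1}.$$
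Then $\mathbb E\,\widehat G\widehat G^{\mathsf T}\preceq I-\mathbb E\Gamma$.

The sum is the Hessian of the logarithmic barrier from interior-point theory (Nesterov and Nemirovskii, 1994). We use it to build a Cramér–Rao argument with a vector field that does not cross the hyperplanes.

*Proof.* Fix a unit vector $e$. Away from the hyperplanes $\xi_i=0$, define
$$\hat a_i=2a_i/\xi_i,\qquad V=\Gamma e,\qquad c_i=\langle\hat a_i,V\rangle,\qquad T_{ik}=\langle\hat a_i,\Gamma\hat a_k\rangle.$$
Since $\Gamma^{-1}=I+\sum_i\hat a_i\hat a_i^{\mathsf T}$, we have $0\preceq T\preceq I$ and $|\Gamma\hat a_i|\le1$. We also have
$$|V|^2+\sum_ic_i^2=\langle e,\Gamma e\rangle\le1.\tag{11}$$
Differentiating the inverse gives $\nabla V=\sum_ic_i\,\Gamma\hat a_i\hat a_i^{\mathsf T}$. Therefore
$$\operatorname{Tr}\big[(\nabla V)^2\big]=\sum_{i,k}T_{ik}^2c_ic_k\le\sum_ic_i^2\sum_kT_{ik}^2\le\sum_ic_i^2.\tag{12}$$

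For a smooth, compactly supported vector field $U$, put $\delta U=\langle G,U\rangle-\operatorname{div}U$. Gaussian integration by parts gives the standard identities
$$\mathbb E[\phi\,\delta U]=\mathbb E\langle\nabla\phi,U\rangle,\qquad \mathbb E(\delta U)^2=\mathbb E|U|^2+\mathbb E\operatorname{Tr}\big[(\nabla U)^2\big].\tag{13}$$
The first holds whenever $\phi$ is smooth near the support of $U$.

To apply them, choose a smooth, compactly supported $\beta:\mathbb R\to[0,1]$ equal to $1$ near $0$. Set
$$\beta_L=\beta(|G|/L)\prod_i\beta\big(L^{-1}\log|\xi_i|\big),\qquad U=\beta_LV.$$
This field has compact support away from the hyperplanes, and
$$\operatorname{Tr}\big[(\nabla U)^2\big]=\beta_L^2\operatorname{Tr}\big[(\nabla V)^2\big]+2\beta_L\langle\nabla\beta_L,(\nabla V)V\rangle+\langle\nabla\beta_L,V\rangle^2.$$
The gradient $\nabla\beta_L$ is a combination of $G/|G|$ and the $\hat a_i$, with coefficients $O(1/L)$. The vectors $V$ and $(\nabla V)V=\sum_kc_k^2\Gamma\hat a_k$ are bounded. So are their inner products with $\hat a_i$, which equal $c_i$ and $\sum_kT_{ik}c_k^2$. The last two terms are therefore uniformly $O(1/L)$. By (11)–(13),
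$$\mathbb E(\delta U)^2\le\mathbb E\langle e,\Gamma e\rangle+O(1/L).$$

Now take $\phi=\langle e,G-\widehat G\rangle$. Since $\widehat G$ is locally constant off the hyperplanes, (13) gives $\mathbb E[\phi\,\delta U]=\mathbb E[\beta_L\langle e,\Gamma e\rangle]$. Apply Cauchy–Schwarz and let $L\to\infty$ to get $\mathbb E\phi^2\ge\mathbb E\langle e,\Gamma e\rangle$. Finally, $\mathbb E\phi^2=1-\mathbb E\langle e,\widehat G\rangle^2$. ∎

### C.2 The information in one query

**Lemma 2.** Let $w$ be standard Gaussian in $\mathbb R^b$. Fix $a\ge0$ and a nonzero $\epsilon\in\mathbb R^b$, and put $\ell=aw-\epsilon$. Then $\zeta=\langle w,\ell\rangle/|\ell|$ has density at most $\sqrt3$.

*Proof.* If $a=0$, then $\zeta$ is standard normal. Otherwise use polar coordinates $w=c+t\omega$ around $c=\epsilon/a$, so that $\zeta=t+\langle c,\omega\rangle$. Given $\omega$, the radius $t>0$ has density
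$$p(t)\propto t^{b-1}e^{-(t+\langle c,\omega\rangle)^2/2}.$$
We have $\sup p\le\int_0^\infty(-p')_+$. Averaging over $\omega$, the density of $\zeta$ is at most $\mathbb E(\zeta-(b-1)/t)_+$.

For $b\le3$ this is at most $\mathbb E|w|\le\sqrt3$. For $b\ge4$, integration by parts in $t$ gives
$$\mathbb E\Big(\zeta-\frac{b-1}t\Big)^2=1+(b-1)\,\mathbb E|w-c|^{-2}\le1+\frac{b-1}{b-2}<3.$$
Here we used $\mathbb E|w-c|^{-2}\le\mathbb E|w|^{-2}$, which follows by integrating $\mathbb Ee^{-r|w-c|^2}\le\mathbb Ee^{-r|w|^2}$ over $r>0$. ∎

Put $\tau=1/d_\sigma$ and $W=(C+\tau I)^{-1}$. Then $\operatorname{Tr}W^{1/2}=d_\sigma$ and $\|W\|\le d_\sigma$.

**Lemma 3.** Let $J_b(z)$ be the Fisher information matrix of the signed gradient (6) with respect to $z$. For all $z$ and $b$,
$$\operatorname{Tr}\big(WJ_b(z)\big)\le(1+4\pi)\,bI_\epsilon\,d_\sigma.$$

*Proof.* *Step 1: reduction to one Gaussian vector.* The vector $s$ is a fixed function of $(g_k,\ell_k)_{k\le b}$. Given $g_k$, the density of $\ell_k$ is $f(\langle g_k,z\rangle-\ell_k)$. Assumption 2 implies $f'\in L^1$, so the probability of each sign pattern is continuously differentiable in $z$. The score of $s$ is $\mathbb E[S\mid s]$, where
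$$S=\sum_k\psi_kg_k,\qquad\psi_k=(f'/f)(\epsilon_k),\qquad \mathbb E|\psi|^2=bI_\epsilon.$$

Choose a unit vector $\nu$ with $z=|z|\nu$. Put $\Pi=I-\nu\nu^{\mathsf T}$ and $w_k=\langle g_k,\nu\rangle$. Let $\mathcal G$ be the $\sigma$-field generated by $w$ and $\epsilon$. The vector $\ell=|z|w-\epsilon$ is $\mathcal G$-measurable. Hence
$$G=\sum_k\frac{\ell_k}{|\ell|}\,\Pi g_k$$
is standard Gaussian on $\nu^\perp$ and independent of $\mathcal G$. With $\zeta=\langle w,\ell\rangle/|\ell|$, we have
$$s=\sigma(\xi),\qquad\xi_i=\langle u_i,G\rangle+\zeta\langle u_i,\nu\rangle.$$
Gaussian regression gives $\mathbb E[\Pi g_k\mid\mathcal G,G]=\ell_kG/|\ell|$. Writing $\widehat G=\mathbb E[G\mid\mathcal G,s]$, we get
$$\mathbb E[S\mid\mathcal G,s]=\langle\psi,w\rangle\,\nu+\frac{\langle\psi,\ell\rangle}{|\ell|}\,\widehat G.$$
The two terms are uncorrelated, because $\mathbb E[\widehat G\mid\mathcal G]=0$. By Jensen's inequality,
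$$\operatorname{Tr}(WJ_b)\le bI_\epsilon\langle\nu,W\nu\rangle+\mathbb E\big[|\psi|^2\langle\widehat G,W\widehat G\rangle\big].\tag{14}$$

*Step 2: a resolvent bound.* Define
$$\Delta=\operatorname{diag}(\xi_i^2/4),\qquad\Gamma_0=(I+C^{1/2}\Delta^{-1}C^{1/2})^{-1}.$$
Apply Lemma 1 on $\nu^\perp$, conditionally on $\mathcal G$, with $a_i=\Pi u_i$. Its hypothesis holds because $\zeta\ne0$ almost surely. The matrix $\Gamma$ is the inverse of the compression of $\Gamma_0^{-1}$ to $\nu^\perp$. Extended by zero on $\nu$, it equals
$$\Gamma=\Gamma_0-\frac{\Gamma_0\nu\nu^{\mathsf T}\Gamma_0}{\langle\nu,\Gamma_0\nu\rangle}.$$
The subtracted matrix is positive semidefinite. Its trace is at most $1$, since $\Gamma_0^2\preceq\Gamma_0$. Therefore
$$\mathbb E[\langle\widehat G,W\widehat G\rangle\mid\mathcal G]\le\mathbb E[\operatorname{Tr}W(\Pi-\Gamma)\mid\mathcal G]\le\mathbb E[\operatorname{Tr}W(I-\Gamma_0)\mid\mathcal G]-\langle\nu,W\nu\rangle+d_\sigma.\tag{15}$$
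Now $I-\Gamma_0=C^{1/2}(C+\Delta)^{-1}C^{1/2}$. By monotonicity, $C(C+\tau I)^{-1}\preceq(C+\Delta)(C+\Delta+\tau I)^{-1}$. Thus
$$\operatorname{Tr}W(I-\Gamma_0)=\operatorname{Tr}\big[C(C+\tau I)^{-1}(C+\Delta)^{-1}\big]\le\operatorname{Tr}(C+\tau I+\Delta)^{-1}.\tag{16}$$

*Step 3: averaging the resolvent.* Given $\epsilon$, the two summands of $\xi_i$ are independent. If $|\langle u_i,\nu\rangle|\ge\sqrt3/2$, the second has density at most $2$ by Lemma 2. Otherwise the first is Gaussian with variance at least $1/4$. In both cases $\xi_i$ has conditional density at most $2$. Hence
$$\mathbb E[e^{-t\Delta}\mid\epsilon]\preceq4\sqrt{\pi/t}\;I.$$
This uses only the marginal laws of the $\xi_i$, because $e^{-t\Delta}$ is diagonal. By Golden–Thompson,
$$\begin{aligned}\mathbb E[\operatorname{Tr}(C+\tau I+\Delta)^{-1}\mid\epsilon]&=\int_0^\infty\mathbb E[\operatorname{Tr}e^{-t(C+\tau I+\Delta)}\mid\epsilon]\,dt\\&\le\int_0^\infty4\sqrt{\pi/t}\,\operatorname{Tr}e^{-t(C+\tau I)}\,dt=4\pi d_\sigma.\end{aligned}$$
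Since $|\psi|^2$ is a function of $\epsilon$, combining this with (14)–(16) proves the lemma. ∎

### C.3 Adaptive queries

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose a parameter $t$ has prior density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. Suppose an observation takes finitely many values, with probabilities that are $C^1$ in $t$ and with Fisher information $J(t)$. Then every estimator satisfies
$$\mathbb E(\hat t-t)^2\ge\big(\mathbb EJ(t)+\pi^2/a^2\big)^{-1}.$$

Let $W_j=(\lambda_j+\tau)^{-1}$. Give the coordinates of $z_*=C^{1/2}D\theta_*$ in an eigenbasis of $C$ independent priors of this form, with
$$a_j^2=\varrho^2W_j^{1/2}/d_\sigma.$$
Since $\sum_ja_j^2=\varrho^2$, the prior is supported on $\|K^{1/2}\theta_*\|\le\varrho$. It suffices to bound the Bayes risk. By conditioning on its internal randomness, we may take the method to be deterministic.

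The transcript then takes finitely many values. Its score is the sum of the conditional scores of the queries, which are martingale differences. Its Fisher information is therefore the expected sum of the matrices $J_b(z)$ over the queries made. Let $\bar J$ be its average over the prior. The batch sizes sum to at most $N$, so Lemma 3 gives
$$\sum_jW_j\bar J_{jj}\le14NI_\epsilon d_\sigma.$$

Apply van Trees to coordinate $j$ with the others fixed, and then average using Jensen's inequality. The mean squared error in that coordinate is at least $(\bar J_{jj}+\pi^2/a_j^2)^{-1}$. By Cauchy–Schwarz,
$$d_\sigma^2=\Big(\sum_jW_j^{1/2}\Big)^2\le2\,\mathbb E\mathcal R(\hat\theta)\sum_jW_j\Big(\bar J_{jj}+\frac{\pi^2}{a_j^2}\Big)\le2\,\mathbb E\mathcal R(\hat\theta)\Big(14NI_\epsilon d_\sigma+\frac{\pi^2d_\sigma^2}{\varrho^2}\Big).$$
This is Theorem 3. ∎

## D Proof of Theorem 4

By rescaling, assume $\mathfrak v=1$. All queries have $b=1$, and $e_j$ now denotes the eigenvectors of $C$. Fix $m$.

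First run $\lfloor N/3\rfloor$ steps of signSGD from $0$, with the step size of Theorem 2. By (10), the error $z$ of the last iterate satisfies $\mathbb E|z|^4=o(1/N)$, uniformly over the parameter set. We estimate each $\langle e_j,z\rangle$ from fresh samples and subtract the estimated error. A conditional bias of size $O(|z|^2)$ then contributes only $o(1/N)$ to the risk.

*Modes $j>m$.* Query the current point $\lfloor N/3\rfloor$ times, and average $\frac\pi2\lambda_j^{-1/2}\langle e_j,s\rangle$. By (9) with $\kappa=2/\pi$, the conditional mean is $\langle e_j,z\rangle+O(|z|^2)$. As in Appendix B, the expected conditional variance of the average is
$$\frac1N\Big(\frac{3\pi q_j^C}{2\lambda_j}+o(1)\Big).$$

*Modes $j\le m$.* Here we use only the first coordinate of the sign. Put $u=u_1$. By the arcsine law, its mean at error $z$ is the smooth bounded function
$$p(z)=\frac2\pi\arcsin\frac{\langle u,z\rangle}{\sqrt{1+|z|^2}}.$$
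Choose a unit vector $w\perp u$ with $e_j\in\operatorname{span}(u,w)$. Direct differentiation gives
$$\nabla p(0)=\frac2\pi u,\qquad\nabla p(u+w)=\frac{\sqrt2}{3\pi}(2u-w).$$
Thus $e_j=\alpha\nabla p(0)+\beta\nabla p(u+w)$, with $|\alpha|$ and $|\beta|$ bounded by an absolute constant.

Query the two points with errors $z$ and $z+u+w$, obtaining $s$ and $s'$. The method can do this because the offset is known. The statistic
$$\alpha s_1+\beta\big(s_1'-p(u+w)\big)$$
has conditional mean $\langle e_j,z\rangle+O(|z|^2)$ and conditional variance at most $\alpha^2+\beta^2$. Average $\lfloor N/(6m)\rfloor$ copies for each $j\le m$. For large $N$, the total variance over these modes is at most an absolute constant times $m^2/N$. This proves the main bound, and $m=d$ gives the value $d^2$.

Finally, suppose $C$ is paired, and let $m$ be the number of eigenvalues at most $\tau=1/d_\sigma$. Then $m/\sqrt{2\tau}\le d_\sigma$, so $m^2\le2d_\sigma$. For $j>m$, equation (3) gives
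$$\frac{q_j^C}{\lambda_j}=\frac{2\arcsin\sqrt{\lambda_j/2}}{\lambda_j}\le\frac{\pi}{\sqrt{2\lambda_j}}\le\frac{\pi}{\sqrt{\lambda_j+\tau}}.$$
These terms sum to at most $\pi d_\sigma$. ∎
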